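# An Elementary Proof of Global Convergence for Inexact Preconditioned PDHG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu, and Yin introduced iPrePDHG, a preconditioned primal-dual method that spends a fixed number of inner iterations on its dual subproblem. Their main theorem states that the iterates converge to a primal-dual solution. Their argument passes through an ADMM reformulation, subsequential convergence, and Kurdyka–Łojasiewicz (KŁ) theory.

We give a direct proof. Two subgradient inequalities separate each iterate from all later ones by a hyperplane, and an elementary lemma turns this separation into finite length. The proof covers every parameter choice allowed by the original theorem and needs no KŁ assumption. It also avoids a step of the original argument that fails in general.

## 1. Introduction

We study the convex program

$$\min_{x\in\mathbb R^n}\ f(x)+g(Ax) \tag{1.1}$$

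and its dual

$$\min_{z\in\mathbb R^m}\ \Phi(z):=f^*(-A^Tz)+g^*(z). \tag{1.2}$$

Here $f$ and $g$ are proper closed convex functions, $f^*$ and $g^*$ are their conjugates, and $A\in\mathbb R^{m\times n}$.

The Primal-Dual Hybrid Gradient method (PDHG) [5] alternates proximal steps in $x$ and $z$. A non-diagonal preconditioner can save many iterations, but it makes the $z$-step expensive. In iPrePDHG, Liu, Xu, and Yin [9] replace that step by $p$ warm-started inner iterations, with $p$ fixed. The resulting errors are not known in advance to be summable, and this is the difficulty in proving convergence.

### 1.1. Background

Inexact PDHG has been analyzed under summable errors [13] and under relative error tests checked at run time [1]. Chen and Loris [6] treat a fixed number of inner iterations for a different nested scheme.

The convergence theorem for iPrePDHG is [9, Theorem 3.10]. All references to [9] are to the arXiv version of November 2018. The proof there has four stages:

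1. The method is rewritten as an inexact ADMM on the dual problem.
2. Following [15], an augmented Lagrangian $L$ in three variables is shown to decrease.
3. Cluster points are shown to be solutions.
4. The KŁ framework of Attouch, Bolte, and Svaiter [2] is applied to $L$.

The last stage infers the KŁ property of $L$ from that of $g^*$. This inference is invalid in general, as Appendix B shows. We know of no later proof that avoids it.

Finite length can also come from convex geometry. Manselli and Pucci [12] bounded the length of steepest descent curves by following the convex hulls of their tails. Their idea underlies the theory of self-contracted curves [7, 10], which Böhm and Daniilidis [3] applied to exact proximal-gradient iterations. The results closest to our geometric lemma are the bound on length by Hausdorff distance in [10, Theorem 6.7], the extension to $\lambda$-curves in $\mathbb R^d$ with $\lambda<1/d$ in [8], and the extension to arbitrary norms in [14]. They assume distance or cone conditions that the error condition of iPrePDHG does not directly supply.

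### 1.2. Contributions

We prove that the iterates of iPrePDHG have finite length and converge to a solution pair (Theorem 3.4). The proof consists of two lemmas and a summation, all in the original variables. It needs no ADMM reformulation, no analysis of cluster points, and no abstract convergence theorem.

The hypotheses are weaker than in [9]. The KŁ assumption is removed, and the bound on the primal preconditioner is slightly relaxed. An optional appendix removes coercivity as well.

Three ingredients are borrowed. Our Lyapunov values are those of [9], expressed through the saddle function. The use of convex hulls of tails comes from [12]. The last summation uses the absorption step familiar from KŁ proofs [2]. To our knowledge, the separation inequality (3.5) and Lemma 3.3 are new.

### 1.3. Organization

Section 2 fixes notation. Section 3 describes the method and gives the complete convergence proof, and Section 4 concludes. Appendix A verifies the error condition for the standard inner solvers. Appendix B examines the KŁ step of [9], and Appendix C removes coercivity. The proof of Theorem 3.4 uses none of the appendices.

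## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, and $\|x\|_M^2=\langle Mx,x\rangle$.

We use two textbook facts about a proper closed convex function $\phi$. First, the graph of $\partial\phi$ is closed. Second, if $\phi$ is $\mu$-strongly convex with $\mu\ge0$ and $y\in\partial\phi(x)$, then

$$\phi(x')\ge\phi(x)+\langle y,x'-x\rangle+\tfrac\mu2\|x'-x\|^2\quad\text{for all }x'.$$

Adding two such inequalities gives $\|y-y'\|\ge\mu\|x-x'\|$ for $y'\in\partial\phi(x')$.

The saddle function of (1.1) is

$$\varphi(x,z)=f(x)+\langle Ax,z\rangle-g^*(z),\qquad\text{so that}\qquad \inf_x\varphi(x,z)=-\Phi(z).$$

A *solution pair* $(x^\star,z^\star)$ satisfies $-A^Tz^\star\in\partial f(x^\star)$ and $Ax^\star\in\partial g^*(z^\star)$. In that case $z^\star$ minimizes $\Phi$, and the minimum is finite.

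## 3. Main results

The following assumption is in force throughout.

**Assumption 1.** The functions $f$ and $g$ are proper, closed, and convex, and a solution pair exists.

### 3.1. PrePDHG with fixed inner iterations

Fix symmetric matrices $M_1,M_2\succ0$, a constant $c\ge0$, and a starting point $(x^0,z^0)$. We consider any sequence satisfying, for $k\ge0$,

$$0\in\partial f(x^{k+1})+A^Tz^k+M_1(x^{k+1}-x^k), \tag{3.1}$$

$$\begin{gathered}0\in\partial g^*(z^{k+1})-A(2x^{k+1}-x^k)+M_2(z^{k+1}-z^k)+\varepsilon^{k+1},\\ \|\varepsilon^{k+1}\|\le c\,\|z^{k+1}-z^k\|.\end{gathered} \tag{3.2}$$

Inclusion (3.1) is the exact $x$-step. Condition (3.2) is the *bounded relative error condition* of [9] for the subproblem

$$\min_z\ \Psi(z):=g^*(z)-\langle A(2x^{k+1}-x^k),z\rangle+\tfrac12\|z-z^k\|_{M_2}^2 .$$

In iPrePDHG, $z^{k+1}$ is the output of $p$ inner iterations on $\Psi$, started at $z^k$. As in [9], the inner solver enters the convergence theorem only through a constant $c=c(p)$ for which (3.2) holds. For completeness, we reprove that the solvers analyzed in [9] provide one.

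**Proposition 3.1.** *Let $g$ be separable over $l\ge1$ blocks, and let $0<\gamma<2/\|M_2\|$. Let each inner iteration be an epoch of cyclic proximal block coordinate descent (BCD) with stepsize $\gamma$; for $l=1$ this is a proximal-gradient step. Then (3.2) holds with a constant $c(p)$ that is independent of $k$ and tends to zero geometrically as $p\to\infty$.*

The proof is in Appendix A.

### 3.2. Descent and separation

**Assumption 2.**

1. $f$ is $\mu$-strongly convex with $\mu>0$.
2. $\Phi$ is coercive.
3. $\|M_1\|\le\frac34\mu$, and $C_2:=M_2-\frac12AM_1^{-1}A^T-c\,\mathrm{Id}\succ0$.

The hypotheses of [9, Theorem 3.10] imply these. Items 1 and 2 and the condition on $C_2$ are the same as there. The condition $\frac12M_1^{-1}-\mu^{-2}\|M_1\|\,\mathrm{Id}\succ0$ imposed there is equivalent to $\|M_1\|<\mu/\sqrt2$, and $1/\sqrt2<3/4$.

For $k\ge1$, define

$$a^k=x^{k+1}-x^k,\qquad b^k=z^k-z^{k-1},\qquad s_k=\|(a^k,b^k)\|,$$

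$$\varphi_k=\varphi(x^{k+1},z^k),\qquad E_k=\tfrac12\|a^k\|_{M_1}^2-\varphi_k,$$

and put $a^0=x^1-x^0$. In this notation, (3.1) and (3.2) read

$$\begin{aligned}y^k&:=-A^Tz^k-M_1a^k\in\partial f(x^{k+1}),\\ q^k&:=-A(a^k-a^{k-1})-M_2b^k-\varepsilon^k\in\partial g^*(z^k)-Ax^{k+1}.\end{aligned}$$

In particular, $\varphi_k$ is finite.

**Lemma 3.2.** *Let items 1 and 3 of Assumption 2 hold. Set $w^k=(a^k,z^k)$ and $\xi^k=(M_1a^k,q^k)$. There is $\alpha>0$ such that*

$$E_{k-1}-E_k\ge\alpha s_k^2+\tfrac12\|a^k\|_{M_1}^2\qquad(k\ge2), \tag{3.3}$$

$$\Phi(z^k)\le E_k\qquad(k\ge1), \tag{3.4}$$

$$\langle\xi^k,w^k-w^j\rangle\ge\alpha s_{k+1}^2\qquad(j>k\ge1). \tag{3.5}$$

*Proof.* The two inclusions give, for all $x$ and $z$,

$$\varphi(x,z^k)\ge\varphi_k-\langle M_1a^k,x-x^{k+1}\rangle+\tfrac\mu2\|x-x^{k+1}\|^2, \tag{3.6}$$

$$\varphi(x^{k+1},z)\le\varphi_k+\langle q^k,z^k-z\rangle. \tag{3.7}$$

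Bound $\varphi(x^{k+1},z^{k-1})$ from below by (3.6) at index $k-1$, and from above by (3.7). This yields

$$\varphi_k-\varphi_{k-1}\ge-\langle q^k,b^k\rangle-\langle M_1a^{k-1},a^k\rangle+\tfrac\mu2\|a^k\|^2 .$$

Since $\|\varepsilon^k\|\le c\|b^k\|$, we have

$$-\langle q^k,b^k\rangle\ge\|b^k\|_{C_2}^2+\tfrac12\|A^Tb^k\|_{M_1^{-1}}^2+\langle A^Tb^k,a^k-a^{k-1}\rangle .$$

Complete the square, using $A^Tb^k+M_1(a^k-a^{k-1})=y^{k-1}-y^k$:

$$E_{k-1}-E_k\ge\|b^k\|_{C_2}^2+\tfrac12\|y^k-y^{k-1}\|_{M_1^{-1}}^2+\tfrac\mu2\|a^k\|^2-\|a^k\|_{M_1}^2 .$$

Now $\|y^k-y^{k-1}\|\ge\mu\|a^k\|$ and $\|M_1\|\le\frac34\mu$. Hence the last three terms together exceed $\frac12\|a^k\|_{M_1}^2$ by at least $(\frac23+\frac12-\frac98)\mu\|a^k\|^2=\frac{\mu}{24}\|a^k\|^2$. This proves (3.3) with $\alpha=\min\{\mu/24,\lambda_{\min}(C_2)\}$.

By Young's inequality and $\|M_1\|\le\mu$, the right side of (3.6) is at least $\varphi_k-\frac12\|a^k\|_{M_1}^2=-E_k$. Taking the infimum over $x$ proves (3.4).

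Finally, (3.4) and (3.7) give $-E_j\le\varphi(x^{k+1},z^j)\le\varphi_k+\langle q^k,z^k-z^j\rangle$. Together with (3.3), summed from $k+1$ to $j$, this shows that

$$\langle q^k,z^k-z^j\rangle+\tfrac12\|a^k\|_{M_1}^2\ \ge\ E_k-E_j\ \ge\ \alpha s_{k+1}^2+\tfrac12\|a^j\|_{M_1}^2 .$$

Since $\frac12\|a^k\|_{M_1}^2-\frac12\|a^j\|_{M_1}^2\le\langle M_1a^k,a^k-a^j\rangle$, we obtain (3.5). ∎

### 3.3. Summing the separation margins

In this subsection, $(w^k)_{k\ge1}$ is an arbitrary bounded sequence in $\mathbb R^d$. The support functions of its tails,

$$h_k(v)=\sup_{j\ge k}\,\langle v,w^j\rangle,$$

are finite and convex in $v$, and nonincreasing in $k$. A *box* is a product of $d$ nonempty closed subintervals of $[-1,1]$, which may be single points. For a box $Q$ and an integer interval $I=[i,j)$, define

$$\ell(I)=\sum_{k\in I}\|w^{k+1}-w^k\|_1,\qquad V(I,Q)=\sum_{k\in I}\max_Q\,(h_k-h_{k+1}),\qquad D(I,Q)=\max_Q\,(h_i-h_j).$$

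Thus $V$ adds up the margins by which directions in $Q$ separate each point from its successors. Both $\ell$ and $V$ are additive in $I$. The quantity $D$ is nondecreasing in $I$ and in $Q$, and $0\le D\le V$.

If $Q$ is a single point, then $V=D$ by telescoping. The next lemma extends this, with a small loss, by freeing one coordinate at a time.

**Lemma 3.3.** *For each $r\in\{0,\dots,d\}$ and $\delta>0$ there is $\kappa=\kappa(r,\delta)\ge1$, independent of the sequence, such that*

$$V(I,Q)\le\delta\,\ell(I)+\kappa\,D(I,Q) \tag{3.8}$$

*for every $I$ and every box $Q$ of width at most $1/\kappa$ in coordinates $r+1,\dots,d$. In particular, the case $r=d$ applies to $Q=[-1,1]^d$.*

*Proof.* We may assume $\delta\le1$. Given $Q$, call $k$ *active* if $\max_Q(h_k-h_{k+1})>0$, and let $v^k\in Q$ attain this maximum. Only active indices contribute to $V$, and they satisfy $h_k(v^k)=\langle v^k,w^k\rangle$.

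*The case $r=0$.* Take $\kappa=1/\delta$. We may assume that $I=[i,j)$ contains an active index. Let $v=v^k$ for the last one, whose term in $V$ is at most $\langle v,w^k\rangle-h_j(v)$. If $k<k'$ are consecutive active indices in $I$, the term of $k$ is at most

$$\langle v^k,w^k-w^{k'}\rangle\le\langle v,w^k-w^{k'}\rangle+\delta\|w^k-w^{k'}\|_1 .$$

The inner products telescope, so $V(I,Q)\le\delta\ell(I)+h_i(v)-h_j(v)$.

*From $r-1$ to $r$.* It suffices to prove (3.8) with $3\delta$ in place of $\delta$. Set

$$\kappa_0=\kappa(r-1,\delta),\quad \theta=\frac{\delta}{4\kappa_0},\quad N=1+\frac{4\kappa_0}{\theta},\quad \kappa_1=\kappa(r-1,\theta/N),\quad \kappa=6N\kappa_0\kappa_1 .$$

A *slice* is a nonempty set $P=Q\cap\{v_r=t\}$ with $t\in\frac{\theta}{2\kappa_0}\mathbb Z$. There are at most $N$ slices, each of width zero in coordinate $r$. The induction hypothesis therefore gives

$$\sum_PV(I,P)\le\theta\,\ell(I)+N\kappa_1D(I,Q). \tag{3.9}$$

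Cut $I$ into consecutive blocks from left to right. End a block, and call it *complete*, as soon as it contains active indices $k,k'$ with $|v^k_r-v^{k'}_r|>1/\kappa_0$. Only the final block can be incomplete.

Consider any block $J$. Its last index contributes at most $D(J,Q)$ to $V(J,Q)$. The vectors $v^k$ of its other active indices lie in a sub-box of $Q$ of width at most $1/\kappa_0$ in coordinates $r,\dots,d$. Applying the induction hypothesis to that sub-box, we get

$$V(J,Q)\le\delta\,\ell(J)+2\kappa_0D(J,Q). \tag{3.10}$$

Now let $J=[i,j)$ be complete, and let $u\in Q$ attain $D(J,Q)>0$. Then $h_i(u)=\langle u,w^t\rangle$ for some $t\in J$. By completeness, some active $k\in J$ has $|v^k_r-u_r|>1/(2\kappa_0)$. Hence $u'=(1-\lambda)u+\lambda v^k$ lies in a slice for some $\lambda\in[0,\theta]$. Convexity of $h_j$ and the bound $h_j(v^k)\le\langle v^k,w^k\rangle$ give

$$\begin{aligned}h_i(u')-h_j(u')&\ge\langle u',w^t\rangle-(1-\lambda)h_j(u)-\lambda\langle v^k,w^k\rangle\\&=(1-\lambda)D(J,Q)+\lambda\langle v^k,w^t-w^k\rangle\ \ge\ \tfrac12D(J,Q)-\theta\,\ell(J).\end{aligned}$$

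The left side is at most $\sum_PV(J,P)$. Therefore $D(J,Q)\le2\theta\ell(J)+2\sum_PV(J,P)$.

Insert this into (3.10) and sum over the blocks, using $D(J,Q)\le D(I,Q)$ for an incomplete block. By (3.9),

$$V(I,Q)\le\delta\ell(I)+2\kappa_0\Big(2\theta\ell(I)+2\sum_PV(I,P)+D(I,Q)\Big)\le3\delta\,\ell(I)+\kappa D(I,Q).\qquad∎$$

### 3.4. Global convergence of iPrePDHG

**Theorem 3.4.** *Under Assumptions 1 and 2, every sequence satisfying (3.1) and (3.2) has finite length,*

$$\sum_{k\ge0}\big(\|x^{k+1}-x^k\|+\|z^{k+1}-z^k\|\big)<\infty,$$

*and converges to a solution pair of (1.1) and (1.2).*

*Proof.* By (3.3) and (3.4), $\min\Phi\le\Phi(z^k)\le E_k\le E_1$. Thus $(z^k)$ is bounded by coercivity, and $(a^k)$ is bounded by (3.3). We may therefore apply Lemma 3.3 to $w^k=(a^k,z^k)$ with $Q=[-1,1]^{n+m}$.

Put $t_k=s_{k-1}+s_k$. By the definitions and $\|\varepsilon^k\|\le c\|b^k\|$, there is $\beta>0$ such that

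$$\|\xi^k\|_\infty\le\beta t_k,\qquad\|w^k-w^{k-1}\|_1\le\beta t_k\qquad(k\ge2).$$

If $t_k>0$, evaluate $h_k-h_{k+1}$ at $\xi^k/(\beta t_k)\in Q$ and use (3.5):

$$\max_Q\,(h_k-h_{k+1})\ \ge\ \frac{\alpha s_{k+1}^2}{\beta t_k}\ \ge\ \frac\alpha\beta\Big(s_{k+1}-\frac{t_k}4\Big).$$

If $t_k=0$, then $\xi^k=0$ and (3.5) forces $s_{k+1}=0$. So the inequality between the outer terms still holds.

Let $I=[2,K)$ with $K\ge3$, and let $S_K=s_1+\dots+s_K$. Then $\ell(I)\le2\beta S_K$. Summing over $I$ and applying (3.8) with $\delta=\alpha/(8\beta^2)$, we obtain

$$\frac\alpha\beta\Big(\frac{S_K}2-s_1-s_2\Big)\le V(I,Q)\le\frac\alpha\beta\cdot\frac{S_K}4+\kappa D(I,Q). \tag{3.11}$$

Since $D(I,Q)\le2\sup_k\|w^k\|_1$, the sums $S_K$ are bounded.

Hence $(x^k,z^k)$ has finite length and a limit $(x^\star,z^\star)$, and $\varepsilon^k\to0$. The graphs of $\partial f$ and $\partial g^*$ are closed, so (3.1) and (3.2) give $-A^Tz^\star\in\partial f(x^\star)$ and $Ax^\star\in\partial g^*(z^\star)$. ∎

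Theorem 3.4 contains Theorems 3.9 and 3.10 of [9]. If $M_2\succ\frac12AM_1^{-1}A^T$, then Proposition 3.1 shows that $C_2\succ0$ for every sufficiently large fixed $p$.

## 4. Conclusion

Global convergence of iPrePDHG follows from the separation inequality (3.5) and a lemma valid for all bounded sequences in $\mathbb R^d$. The KŁ property plays no role.

Two questions remain. (a) Our constant $\kappa$ grows very rapidly with the dimension, so the length bound is only qualitative. What is the best constant in Lemma 3.3? (b) Can strong convexity of $f$ be dropped, as the experiments in [9] suggest?

## Appendix A. Proof of Proposition 3.1: bounded relative error of the inner solvers

We use the standard cost-to-go argument for descent methods; compare [11]. Let $\zeta_0=z^k,\dots,\zeta_p=z^{k+1}$ be the inner iterates, and put $e_i=\zeta_i-\zeta_{i-1}$ and $b=\zeta_p-\zeta_0$. Let $B=\gamma^{-1}\mathrm{Id}-U$, where $U$ is the block upper triangular part of $M_2$, diagonal blocks included.

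The optimality conditions of the block updates in epoch $i$ say that $-Be_i\in\partial\Psi(\zeta_i)$. Thus $\varepsilon^{k+1}=Be_p$, and we may take $c(1)=\|B\|$. For $i\ge1$ and all $z$, the same inclusion gives

$$\Psi(\zeta_i)-\Psi(z)\le\langle Be_i,z-\zeta_i\rangle-\tfrac12\|z-\zeta_i\|_{M_2}^2. \tag{A.1}$$

The matrix $U+U^T-M_2$ is the block diagonal of $M_2$. Hence $\langle Be,e\rangle+\frac12\|e\|_{M_2}^2\ge\sigma\|e\|^2$ for all $e$, where $\sigma=\gamma^{-1}-\frac12\|M_2\|>0$.

Let $p\ge2$ and $G_i=\Psi(\zeta_i)-\Psi(\zeta_p)$. For $2\le i\le p$, the choices $z=\zeta_{i-1}$ and $z=\zeta_p$ in (A.1) give

$$G_{i-1}-G_i\ge\sigma\|e_i\|^2,\qquad G_i\le\frac{\|B\|^2\|e_i\|^2}{2\lambda_{\min}(M_2)}.$$

So $G_i\le\rho G_{i-1}$, where $\rho=\|B\|^2/(\|B\|^2+2\sigma\lambda_{\min}(M_2))<1$. For $i=1$ and $z=\zeta_p$, we have $z-\zeta_1=b-e_1$, and (A.1) gives

$$G_1\le\langle(B+M_2)e_1,b\rangle-\sigma\|e_1\|^2\le\frac{\|B+M_2\|^2}{4\sigma}\|b\|^2 .$$

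Since $\sigma\|e_p\|^2\le G_{p-1}\le\rho^{p-2}G_1$, condition (3.2) holds with

$$c(p)=\frac{\|B\|\,\|B+M_2\|}{2\sigma}\,\rho^{(p-2)/2}.\qquad∎$$

*Comparison with the constants of [9].* For $l=1$, their contraction argument also applies. Let $\|\mathrm{Id}-\gamma M_2\|\le\tau<1$, and let $R$ be the distance from $z^k$ to the minimizer of $\Psi$. Then $\|e_p\|\le(\tau^p+\tau^{p-1})R$ and $\|b\|\ge(1-\tau^p)R$. So their constant

$$c(p)=(\gamma^{-1}+\|M_2\|)\,\frac{\tau^p+\tau^{p-1}}{1-\tau^p}$$

is admissible in Theorem 3.4.

Their BCD formula [9, (3.14)] is not always a valid error constant. For $m=l=1$, $M_2=8$, $\gamma=1/32$, and $g^*=0$, it gives $c(2)=0$, although each step only multiplies the error by $3/4$. Theorem 3.4 applies with that formula whenever it does satisfy (3.2).

## Appendix B. The KŁ property does not pass from $g^*$ to $L$

The Lyapunov function of [9] is

$$L(z,y,u)=g^*(z)+f^*(y)-\langle A^Tz+y,M_1^{-1}u\rangle+\tfrac12\|A^Tz+y\|_{M_1^{-1}}^2 .$$

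In our notation, $E_k=L(z^k,y^k,M_1x^{k+1})$.

Bolte, Daniilidis, Ley, and Mazet [4, Section 4.3] construct a coercive convex $C^2$ function $F$ on $\mathbb R^2$ that fails the KŁ property at some minimizer $z^\star$. Take $A=-\mathrm{Id}$ and $f=F^*+\frac12\|\cdot\|^2$, and let $g$ be the indicator of $\{0\}$. Then $f$ is strongly convex and $g^*=0$ is KŁ. The function $\Phi=f^*$ is the Moreau envelope of $F$, which is coercive, and $(0,z^\star)$ is a solution pair. Thus Assumptions 1 and 2 of [9] hold.

For $y=z+\nabla F(z)$, we have

$$L(y,y,0)=F(z)+\tfrac12\|\nabla F(z)\|^2\ge F(z),\qquad\|\nabla L(y,y,0)\|=\|\nabla F(z)\| .$$

A concave desingularizing function has a nonincreasing derivative. A KŁ inequality for $L$ at $(z^\star,z^\star,0)$ would therefore give one for $F$ at $z^\star$. So $L$ is not a KŁ function.

## Appendix C. Theorem 3.4 without coercivity

Drop item 2 of Assumption 2. Lemma 3.2 still holds, $(a^k)$ is bounded, and $\Phi(z^k)\le E_1$. Let $\bar z^k$ be the projection of $z^k$ onto $Z^\star=\arg\min\Phi$.

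We first claim that for each $\eta>0$ there is $R_\eta$ with

$$\|z^k-\bar z^k\|\le\eta\|z^k\|+R_\eta\quad\text{for all }k. \tag{C.1}$$

Otherwise, along a subsequence, $\|z^k\|\to\infty$, $z^k/\|z^k\|\to e$, and $\|z^k-\bar z^k\|>\eta\|z^k\|$. Fix $z^\star\in Z^\star$ and $t\ge0$. The points $z^\star+t(z^k-z^\star)/\|z^k\|$ tend to $z^\star+te$. Convexity, lower semicontinuity, and $\Phi(z^k)\le E_1$ then give $z^\star+te\in Z^\star$. Since $t$ is arbitrary,

$$\|z^k-\bar z^k\|\le\big\|z^k-z^\star-\|z^k\|e\big\|=o(\|z^k\|),$$

a contradiction.

For $\bar z\in Z^\star$, we have $-E_{k+1}\le-\Phi(\bar z)\le\varphi(x^{k+1},\bar z)$. By (3.7) and (3.3), inequality (3.5) therefore also holds with $(0,\bar z)$ in place of $w^j$.

Fix $K$, and apply Lemma 3.3 to the bounded sequence that begins with $w^1,\dots,w^K$ and then cycles through $(0,\bar z^1),\dots,(0,\bar z^K)$. Inequality (3.11) follows as before, with the same $\kappa$, and now

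$$D(I,Q)\le\max_{1\le k\le K}\big(\|a^k\|_1+\|z^k-\bar z^k\|_1\big).$$

We have $\|z^k\|\le\|z^0\|+S_K$ for $k\le K$. By (C.1), $D(I,Q)$ is thus at most $\sqrt m\,\eta S_K$ plus a constant independent of $K$. For small $\eta$, (3.11) again bounds $S_K$, and the proof ends as before. ∎
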